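# Learning Switchback Designs from Past Experiments: Fundamental Limits and Audited Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An empirical Bayes switchback design uses earlier experiments to decide when the next one should switch. We study how many earlier experiments this takes and how they should be run. Carryover is additive with $d$ unknown coefficients, and each experiment has $D$ independent cycles with known error covariance. The benchmark $R^*$ is the mean-squared error (MSE) of an oracle that knows the distribution of effect curves and picks the best schedules and linear estimator.

First, using unbiased linear estimates of past curves as the prior can fail with unlimited data. Optimizing the resulting bias-variance criterion leaves at least a quarter of the best unbiased variance $V$, however small $R^*$ is.

Second, we propose an audited design that learns from its own experiments. Suppose that carryover is time-invariant, errors are sub-Gaussian with a precision matrix comparable to a Toeplitz matrix, and squared signal-to-noise ratios are at most $\rho\le D$. For any sequence of curves, the design's average MSE is within a factor $(1+\epsilon)(1+\rho/D)$ of $R^*$ after $\tilde O((d+\rho)V/(\epsilon^3R^*))$ experiments.

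Third, with $H$ unrestricted lags, white Gaussian errors, weak signals and long cycles, this rate is optimal up to logarithms. In that model, at fixed accuracy and fixed $V/R^*$, matching the oracle takes $\tilde\Theta(H^4)$ fixed-duration experiments with $H$-slot intervals, $\tilde\Theta(H^2)$ experiments planned in advance in the best way, and $\tilde\Theta(H)$ audited experiments.

## 1. Introduction

Digital platforms test a steady stream of product changes on the same markets. When users interact, a common tool is the switchback, which moves a whole market between treatment and control over time. The aim is to estimate the global average treatment effect (GATE), the effect of leaving the change on permanently.

Our running example is the ride-sharing platform of Xiong et al. (2024). Frequent switching there averages out correlated shocks, but it leaves the market little time to respond. The right compromise depends on the cumulative effect curve (CEC), which records the effect as a function of treatment duration. This curve is unknown when the design is chosen. Xiong et al. propose to borrow it from the past. They estimate CECs from earlier fixed-duration experiments, treat the estimates as a prior, and select the best of eighteen candidate designs by simulation.

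Their proposal raises three questions. Can a platform learn the best of *all* schedules and linear estimators this way, although it never observes a true GATE? How many experiments does it need? Does it matter how those experiments were run?

### 1.1. Summary of Contributions

We work with additive carryover, independent cycles and a known error covariance. Let $R^*$ be the oracle's MSE, $V$ the best unbiased variance, and $G=V/R^*$ the gain from knowing the prior.

Theorem 3.1 shows that the plug-in approach has a ceiling. If unbiased linear estimates of past curves serve as the prior, and the resulting criterion is optimized over all response vectors, then in the limit of a large corpus the gain achieved is at most four. This holds for every true prior and every design of the past experiments.

Theorem 3.2 gives a design that overcomes the ceiling. It occasionally *audits* an experiment by splitting it among the current design, an unbiased design, and a design that measures the whole curve. Under the conditions in the abstract, $\tilde O((d+\rho)G/\epsilon^3)$ experiments bring the average MSE within a factor $(1+\epsilon)(1+\rho/D)$ of $R^*$, with the cost of auditing included. The curves need not share a distribution. If they are i.i.d. and only the next experiment is scored, $\epsilon^3$ improves to $\epsilon^2$. Theorem 3.3 treats a corpus that has already been collected.

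Theorem 3.4 gives lower bounds that hold for arbitrary estimators. Take the model with $H$ unrestricted lags and white Gaussian errors, with weak signals and long cycles as specified in Corollary 3.1. There, both rates are optimal in $H$, $G$ and $\epsilon$ jointly, up to logarithms. For fixed $G$ and $\epsilon$, the number of experiments needed is

$$
\underbrace{\tilde\Theta(H^4)}_{\text{fixed }H\text{-slot intervals}},\qquad
\underbrace{\tilde\Theta(H^2)}_{\text{best corpus planned in advance}},\qquad
\underbrace{\tilde\Theta(H)}_{\text{audited}} .
$$

In this model, no method of analysis can make up for the way the corpus was collected.

### 1.2. Related Work

Most switchback theory concerns a single experiment. It covers minimax designs under finite carryover (Bojinov et al. 2023), geometric mixing (Hu and Wager 2022), correlated rewards (Wen et al. 2024), and random durations (Hu 2026). Guo and Liang (2026) optimize Markov designs in an impulse-response model close to our Example 2.2. Xiong et al. (2024) introduced empirical Bayes switchbacks and evaluated them on data, without a guarantee for the learned design.

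The closest guarantee is due to You (2026). For a general design problem and a given corpus of $N$ studies, You obtains regret of order $N^{-1/2}$ for Gaussian priors, nearly that order for bounded priors, and faster rates under further conditions. That work allows general objectives and a fully Bayesian oracle. We restrict attention to squared error and a linear oracle. In exchange, we track the dimension and the gain, choose the corpus, charge for exploration, and prove matching lower bounds.

Plug-in bias across weak experiments, and its removal by sample splitting, are known from work on selecting estimators, surrogates and decision rules (Tripuraneni et al. 2021, Bibaut et al. 2023, Chou et al. 2025). Theorem 3.3 uses that idea.

Our algorithm also has established ingredients:

- Elfving's (1952) geometry, its Bayesian form (Sagnol and Pauwels 2019), and D-optimal designs (Kiefer and Wolfowitz 1960);
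- dual averaging with a $p$-norm regularizer (Xiao 2010, Gentile 2003);
- occasional labels (Cesa-Bianchi et al. 2005) and gradients built from independent noisy copies (Cesa-Bianchi et al. 2011).

Hazan and Koren (2012) obtain nearly linear dependence on dimension for regression with few observed attributes. Merlis et al. (2025) obtain $N^{2/3}$ regret when a scalar payment reduces feature noise.

In our problem the learner chooses among exponentially many binary schedules. The main new steps are to show that their complexity is governed by a small set of sinusoids, and to construct priors that separate the three kinds of corpus over all binary schedules.

## 2. Problem Setup

A platform runs experiments $n=1,2,\dots$. Each has $D$ cycles, where $D$ is a multiple of three, and each cycle has $P$ time slots. A *schedule* for a cycle is any $w\in\{-1,1\}^P$. The schedules of an experiment are set before it starts. They may be random and may depend on earlier experiments.

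In the balanced design of Xiong et al. (2024), a cycle can be a pair of matching days in two weeks, assigned $(1+w)/2$ and $(1-w)/2$. Differencing the two days removes any weekly periodic baseline. With additive carryover, the difference is $\sum_{j=1}^d g_jB_jw$ plus an error. The known matrices $B_j$ span the possible carryover kernels and may vary with the time of day. We call the unknown vector $g\in\mathbb R^d$ the *curve*.

The error includes correlated shocks, sampling noise, and additive effects of independently randomized simultaneous experiments. Its covariance $\Sigma$ is taken as known from control data. After multiplication by $\Sigma^{-1/2}$, cycle $i$ yields

$$
y_i=X(w_i)g+\xi_i,\qquad i=1,\dots,D. \tag{2.1}
$$

Here $X(w)$ is a known matrix, linear in $w\in\mathbb R^P$. The errors $\xi_i$ are i.i.d. with mean zero and identity covariance. They are independent of the curve, the schedules and the past. We assume that each $g\ne0$ has $X(w)g\neq0$ for some $w$. We write $|\cdot|$ for the Euclidean norm and $I(w)=X(w)^\top X(w)$.

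**Example 2.1 (Time-invariant carryover).** Here $X(w)g=\Sigma^{-1/2}(w*k_g)$. The impulse response $k_g$ has finite length and is linear in $g$, and the whole convolution is observed. The CEC is the sequence of partial sums of $k_g$. Spline models of the CEC have this form.

**Example 2.2 ($H$-lag model).** Here $d=H$ is even, $X(w)g=(w*g)/\sqrt{DP}$, and the errors are standard normal. The cycle length $P\ge20H$ is a multiple of $H$. The GATE is the sum of the entries of $g$.

**Example 2.3 (Single-peak model).** All events of a cycle occur in its last slot. Thus $d=P$, $X(w)g=w^\top g/\sqrt D$, and the errors are standard normal. The GATE is again the sum of the entries of $g$.

### 2.1. Estimands

The GATE is $\theta=e^\top g$ for a known vector $e$. Define the dual norms

$$
\|g\|_*=\sqrt D\max_{w}|X(w)g|,\qquad \|c\|=\max_{\|g\|_*\le1}c^\top g,
$$

and let $V=\|e\|^2$. The quantity $\|g\|_*^2$ is the largest squared signal-to-noise ratio that one experiment can produce. By convexity, the maximum over $w$ is unchanged if $w$ ranges over $[-1,1]^P$.

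### 2.2. Post-Experiment Estimation

A *plan* $\pi$ consists of schedules $w_1,\dots,w_D$ and weight vectors $a_1,\dots,a_D$. It reports $\sum_ia_i^\top y_i$. Horvitz–Thompson estimators, burn-in estimators and generalized least squares, under any randomization of the schedules, are random plans.

The *response* and *variance* of a plan are $c=\sum_iX(w_i)^\top a_i$ and $v=\sum_i|a_i|^2$. If the curve has second moment $\Gamma=\mathbb E[gg^\top]$, the plan has MSE

$$
R_\Gamma(\pi)=(c-e)^\top\Gamma(c-e)+v .
$$

The oracle attains $R^*=\min_\pi R_\Gamma(\pi)$. Random plans do no better. For a centered Gaussian prior the posterior mean is linear, so nonlinear estimators do no better either.

Cauchy–Schwarz gives $c^\top g\le\sqrt v\,\|g\|_*$, and hence

$$
\|c\|^2\le v. \tag{2.2}
$$

This suggests the convex criterion

$$
\ell_\Gamma(c)=(c-e)^\top\Gamma(c-e)+\|c\|^2,\qquad \ell^*=\min_c\ell_\Gamma(c)\le\min\{R^*,V\}.
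$$

By Elfving's theorem, $\|c\|^2$ is the least variance for estimating $c^\top g$ without bias when cycles can be divided among schedules in any proportions. In this sense $V$ is the best unbiased variance.

### 2.3. Empirical Bayes Switchback Design

The platform does not know $\Gamma$. A *procedure* chooses schedules and reports estimates, which may be arbitrary functions of the data. Its first $N$ experiments form the *corpus*.

The corpus is *planned* if all its schedules are drawn, from any joint distribution, before any outcome is seen. Otherwise it is *sequential*. In the $H$-lag model, the *fixed-duration corpus* uses intervals of $H$ slots with independent fair signs. It corresponds to the status quo in Xiong et al. (2024), where 56-minute curves come from 56-minute intervals.

We score a procedure by its *next MSE*, in experiment $N+1$, or by its *average MSE* over experiments $1,\dots,N$. The second score charges for exploration.

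## 3. Analysis of Learned Switchback Designs

### 3.1. Assumptions

**Assumption 3.1 (Errors).** For some $K_0$ and all $\lambda$, $\mathbb E\exp(\lambda^\top\xi_i)\le\exp(K_0^2|\lambda|^2/2)$.

Throughout, $C$ denotes a sufficiently large constant that depends only on $K_0$ and may change between occurrences.

We say that a distribution of curves has *signal level* $\rho$ if

$$
\mathbb E\|g\|_*^4\le\rho^2,\qquad \mathbb E\big[(\lambda^\top g)^2\|g\|_*^2\big]\le\rho\,\mathbb E(\lambda^\top g)^2\quad\text{for all }\lambda .
$$

This holds whenever $\|g\|_*^2\le\rho$ almost surely. A centered Gaussian has signal level $C\,\mathbb E\|g\|_*^2$, by Cauchy–Schwarz and the Gaussian moment inequality $\mathbb E\|g\|_*^4\le C(\mathbb E\|g\|_*^2)^2$ (Ledoux and Talagrand 1991).

**Assumption 3.2 (Curves).** The curves $g_1,g_2,\dots$ are independent of one another and of the platform's randomization. Each has signal level $\rho\le D$.

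Deterministic sequences of curves are allowed. For curves that are not identically distributed, we define $R^*$ and $\ell^*$ using $\Gamma=N^{-1}\sum_{n\le N}\mathbb E[g_ng_n^\top]$. Then $R^*$ is the average MSE of the best fixed plan.

### 3.2. Cycle-Level Statistics

We need a way to realize a given response, a small substitute for the set of schedules, and an estimate of the whole curve.

**Lemma 3.1 (Realizing a response).** *For each $c$ there is a distribution of pairs $(w,b)$, with $w$ a schedule and $|b|\le1$, such that $c=\sqrt D\|c\|\,\mathbb E[X(w)^\top b]$. Run $k$ cycles with independent draws from it, and let $S_k(c)=\sqrt D\|c\|\,k^{-1}\sum_ib_i^\top y_i$. Then*

$$
\mathbb E[S_k(c)\mid g]=c^\top g,\qquad \operatorname{Var}(S_k(c)\mid g)\le\frac Dk\Big(1+\frac{\|g\|_*^2}{D}\Big)\|c\|^2 .
$$

In particular, $\ell^*\le R^*\le(1+\rho/D)\ell^*$.

A *$\kappa$-dictionary* is a finite set $\mathcal U\subset[-1,1]^P$ such that $\|g\|_*^2\le\kappa D\max_{u\in\mathcal U}|X(u)g|^2$ for all $g$.

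**Lemma 3.2 (Dictionaries).** *(a) Every model has a $d$-dictionary with at most $d^2+1$ elements.*

*(b) In Example 2.1, suppose that some positive semidefinite Toeplitz matrix $A$ satisfies $y^\top Ay\le y^\top\Sigma^{-1}y\le\kappa_0\,y^\top Ay$ for all $y=u*k_g$ with $u\in\mathbb R^P$. Then the sinusoids $\cos(2\pi jt/P)$ and $\sin(2\pi jt/P)$, $0\le j<P$, form a $36\kappa_0$-dictionary.*

Part (b) holds with $\kappa_0=1$ for white noise. It also holds with $\kappa_0=1$ for a stationary autoregression of order $q$, however persistent, if $q$ extra slots are observed at each end. This is because its precision matrix is Toeplitz outside two $q\times q$ corners. A covariance within a constant factor of these, as may arise from a varying event density, costs only a constant factor.

Fix a dictionary, let $r=\max\{2,\log|\mathcal U|\}$, and define

$$
\|g\|_{\mathcal U}=\sqrt{\kappa D}\Big(\sum_{u\in\mathcal U}|X(u)g|^r\Big)^{1/r}.
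$$

Let $\psi(c)$ be half the squared dual norm of $\|\cdot\|_{\mathcal U}$. Then

$$
\|g\|_*\le\|g\|_{\mathcal U}\le3\sqrt\kappa\,\|g\|_*,\qquad \psi(c)\le\|c\|^2/2. \tag{3.1}
$$

A *probe* is a random pair $(x,w)$ with three properties:

- $w$ is a schedule;
- $x$ is a linear combination of fixed vectors whose coefficients are independent standard normals or fair signs;
- $\bar I=\mathbb E I(x)$ is invertible, and $\mathbb E[X(x)^\top X(w)]=\beta\bar I$ for some $\beta\ge\sqrt{2/\pi}$.

The *leverage* of the probe is $L=\max_{u\in\mathcal U}\operatorname{tr}(\bar I^{-1}I(u))$. A probe cycle runs $w$ and returns $z=\beta^{-1}\bar I^{-1}X(x)^\top y$. For example, a fixed partition with independent fair signs is a probe with $x=w$, provided that $\bar I$ is invertible.

**Lemma 3.3 (Probes).** *(a) There is a probe with $L\le d$. In the $H$-lag model, the fixed-duration design is a probe with $L\le4H^2$.*

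*(b) The average $\bar z$ of $D/3$ independent probe cycles satisfies $\mathbb E[\bar z\mid g]=g$ and*

$$
\mathbb E\big[\|\bar z\|_{\mathcal U}^2\mid g\big]\le C\kappa\Big(\|g\|_*^2+r^3L\big(1+\|g\|_*^2/D\big)\Big).
$$

### 3.3. The Audited Design

The design has an audit rate $\eta\in(0,1]$ and an accuracy parameter $\epsilon\in(0,1]$. Set $\Lambda=\epsilon N/2$, and fix a probe with $L\le d$. In experiment $n$, do the following.

1. Compute
$$
c_n=\arg\min_c\Big\{\sum_{i<n}s_i^\top c+n\|c\|^2+\Lambda\psi(c)\Big\}.
$$
2. With probability $1-\eta$, use all cycles for $S_D(c_n)$, report it, and set $s_n=0$.
3. Otherwise, audit. Use one third of the cycles for each of $S=S_{D/3}(c_n)$, $S'=S_{D/3}(e)$, and a probe average $\bar z$. Report $S$ and set $s_n=(2/\eta)(S-S')\bar z$.

The difference $S-S'$ measures the current bias, and $\bar z$ indicates which features of the curve go with that bias. Each factor is very noisy. They come from separate cycles, however, so $s_n$ is unbiased for the gradient of the squared bias.

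### 3.4. Main Results

We begin with the plug-in approach. Suppose that the past experiments are i.i.d. and that each yields a square-integrable estimate $\hat g$ with $\mathbb E[\hat g\mid g]=g$ for every $g$. Suppose also that $\hat g$ is linear in the outcomes, with weights that may depend on the schedules. An example is an unbiased slot-by-slot CEC estimate followed by a correctly specified spline fit. As the corpus grows, simulating from the estimated curves amounts to using $\Gamma^{\rm plug}=\mathbb E[\hat g\hat g^\top]$ in place of $\Gamma$.

**Theorem 3.1 (Plug-in ceiling).** *For any such $\hat g$ and any prior:*

*(a) every plan has simulated MSE $R_{\Gamma^{\rm plug}}(\pi)\ge V/2$;*

*(b) if $c$ minimizes $\ell_{\Gamma^{\rm plug}}$, then every random plan with mean response $c$ has true MSE at least $V/4$.*

The ratio $R^*/V$ can be arbitrarily small, as the priors in Appendix B.3 show. The plug-in rule can therefore miss the oracle by an unbounded factor, because it reads estimation noise as carryover. This does not conflict with the 33% improvement that Xiong et al. (2024) report within their menu of designs.

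**Theorem 3.2 (Audited design).** *Suppose that Assumptions 3.1 and 3.2 hold, and let $Q=\kappa(d+\rho)r^4$.*

*(a) With $\eta=\epsilon/4$ and $N\ge CQ/\epsilon^2$,*

$$
\text{average MSE}\le(1+\epsilon)\Big(1+\frac\rho D\Big)R^*+\frac{CQV}{\epsilon^2N}.
$$

*(b) Suppose that the curves are i.i.d., $\eta=1$ and $N\ge CQ/\epsilon$. If experiment $N+1$ uses $S_D(N^{-1}\sum_nc_n)$, then*

$$
\text{next MSE}\le(1+\epsilon)\Big(1+\frac\rho D\Big)R^*+\frac{CQV}{\epsilon N}.
$$

*Both bounds hold with $\ell^*$ in place of $R^*$.*

The design does not need to know $R^*$. Under Lemma 3.2(b), $Q=O(\kappa_0(d+\rho)\log^4(2P))$. In every model one can take $Q=\tilde O(d(d+\rho))$. The term $\rho/D$ is the squared signal-to-noise ratio of a single cycle, and it comes from sampling the schedules in Lemma 3.1.

Now suppose that the corpus already exists, with all cycles drawn independently from one probe of leverage $L$. Let $\bar z_n$ and $\bar z_n'$ be probe averages from two disjoint thirds of experiment $n$, and put $\hat\Gamma=N^{-1}\sum_n\bar z_n\bar z_n'^\top$. Let $\hat\pi$ minimize $R_{\hat\Gamma}$ over plans with $v\le2V$.

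**Theorem 3.3 (Existing corpus).** *Suppose that Assumptions 3.1 and 3.2 hold and that the curves are i.i.d. For every $\epsilon\in(0,1]$,*

$$
\mathbb E R_\Gamma(\hat\pi)\le(1+\epsilon)R^*+\frac{C\kappa^2(L+\rho)^2r^7V}{\epsilon N}.
$$

This rule converges to the oracle for every fixed $D\ge\rho$. Its error term, however, is quadratic in the leverage. The next theorem shows that the powers of the dimension in Theorems 3.2 and 3.3 are necessary.

**Theorem 3.4 (Lower bounds).** *In each part below there is a finite family of centered Gaussian priors with the stated properties. The conclusion applies to every procedure that meets the stated guarantee for all priors in the family.*

*(a) Take the $H$-lag model with $H\ge C$. Let $G\ge C$ and $\epsilon\le1/C$. The priors have signal level $C\log P$ and $V/R^*\le G$. A next MSE of at most $(1+\epsilon)R^*$ requires*

$$
N\ge\frac{HG}{C\epsilon^2}.
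$$

*An average MSE of at most $(1+\epsilon)R^*$ requires*

$$
N\ge\frac{HG}{C\epsilon^2(\epsilon+H/P)}.
$$

*(b) Take the $H$-lag model with $H\ge C$, and let $A\ge1$. The priors have signal level $CA$ and $V/R^*\le CA$. A next MSE of at most $AR^*$ requires $N\ge H^2/(CA^2)$ if the corpus is planned. It requires $N\ge H^4/(CA^2)$ if every run of equal signs in the corpus lasts at least $H/2$ slots, even if the corpus is sequential.*

*(c) Take the single-peak model with $A\ge1$ and $d\ge CA$. The priors have signal level $CA$ and $V/R^*\le CA$. A next MSE of at most $AR^*$ requires $N\ge d^2/(CA^4)$, even if the corpus is sequential.*

Part (c) shows that linear dependence on $d$ needs some structure, such as that of Lemma 3.2(b). A sharply peaked event density makes designs harder to learn.

**Corollary 3.1.** *Take the $H$-lag model with $H,G\ge C$, $\epsilon\le1/C$, and $C\log P\le\rho\le\min\{H,\epsilon D/4\}$. Consider all priors with signal level $\rho$ and $V/R^*\le G$. Up to constants and powers of $\log P$, the least $N$ at which some procedure guarantees an MSE of at most $(1+\epsilon)R^*$ is bounded as follows.*

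| Corpus | Score | Necessary | Sufficient |
|---|---|---|---|
| Fixed-duration | next MSE | $H^4$ | $H^4G/\epsilon^2$ |
| Best planned | next MSE | $H^2$ | $H^2G/\epsilon^2$ |
| Best sequential | next MSE | $HG/\epsilon^2$ | $HG/\epsilon^2$ |
| Best sequential, with $P\ge H/\epsilon$ | average MSE | $HG/\epsilon^3$ | $HG/\epsilon^3$ |

The sufficient sizes follow from Theorems 3.2 and 3.3 at accuracy $\epsilon/4$, together with Lemmas 3.2(b) and 3.3(a). The necessary sizes follow from Theorem 3.4 with $A=2$.

**Remark 3.1 (One uninterrupted horizon).** With white noise and time-invariant carryover of length $H$, dividing time into cycles costs little. A horizon of $T$ slots holds about $D=T/(P+H-1)$ cycles separated by gaps. The response to an unrestricted schedule can be covered by $D'=\lceil(T+H-1)/(P-H+1)\rceil$ blocks, each determined by $P$ consecutive inputs. Hence an unrestricted plan has $\|c\|^2\le(D'/D)v$. For $P\ge2H$, Theorem 3.2 thus holds against the unrestricted oracle with a further factor $D'/D=1+O(H/P+1/D)$.

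## 4. Discussion and Conclusion

A platform can learn to match an oracle that chooses among all schedules and linear estimators, without ever observing a GATE. Two practices matter. Second moments of curves should be estimated from products across disjoint cycles. In addition, the design under evaluation should be run inside the audits, so that its bias is measured directly. In the $H$-lag model, feedback of this kind reduces the required corpus from quadratic to linear in $H$.

The results have limits:

- They assume additive carryover and a known error covariance.
- The lower bounds are worst-case statements and use curves with oscillating components. A correct smooth model reduces both $d$ and $L$.
- We do not determine the optimal rate for $\rho\gg d$, or the exact dependence on $G$ and $\epsilon$ in the first two rows of the table.
- Each audited update is a convex program, but evaluating $\|c\|$ involves all schedules. We make no polynomial-time claim.
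- The constants are not optimized, and we have not tested the design on platform data.

## References

Bibaut, A., N. Kallus, S. Ejdemyr, M. Zhao. 2023. Long-term causal inference with imperfect surrogates using many weak experiments, proxies, and cross-fold moments. arXiv:2311.04657.

Bojinov, I., D. Simchi-Levi, J. Zhao. 2023. Design and analysis of switchback experiments. *Management Science* 69(7).

Bussgang, J. J. 1952. Crosscorrelation functions of amplitude-distorted Gaussian signals. MIT RLE Technical Report 216.

Cesa-Bianchi, N., G. Lugosi, G. Stoltz. 2005. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory* 51(6).

Cesa-Bianchi, N., S. Shalev-Shwartz, O. Shamir. 2011. Online learning of noisy data. *IEEE Transactions on Information Theory* 57(12).

Chou, W., et al. 2025. Evaluating decision rules across many weak experiments. arXiv:2502.08763.

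Elfving, G. 1952. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics* 23(2).

Gallagher, P. X. 1967. The large sieve. *Mathematika* 14.

Gentile, C. 2003. The robustness of the $p$-norm algorithms. *Machine Learning* 53.

Guo, W., T. Liang. 2026. Experimental design when N equals one. arXiv:2606.28200.

Hazan, E., T. Koren. 2012. Linear regression with limited observation. *ICML*.

Hu, Y. 2026. Spectral design of random-duration switchbacks. arXiv:2609.13698.

Hu, Y., S. Wager. 2022. Switchback experiments under geometric mixing. arXiv:2209.00197.

Kakade, S., S. Shalev-Shwartz, A. Tewari. 2012. Regularization techniques for learning with matrices. *Journal of Machine Learning Research* 13.

Kiefer, J., J. Wolfowitz. 1960. The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12.

Ledoux, M., M. Talagrand. 1991. *Probability in Banach Spaces*. Springer.

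Merlis, N., K. Jang, N. Cesa-Bianchi. 2025. Online linear regression with paid stochastic features. arXiv:2511.08073.

Sagnol, G., E. Pauwels. 2019. An unexpected connection between Bayes A-optimal designs and the group lasso. *Statistical Papers* 60.

Tripuraneni, N., D. Madeka, D. Foster, D. Perrault-Joncas, M. I. Jordan. 2021. Meta-analysis of randomized experiments with applications to heavy-tailed response data. arXiv:2112.07602.

Wen, Q., C. Shi, Y. Yang, N. Tang, H. Zhu. 2024. Unraveling the interplay between carryover effects and reward autocorrelations in switchback experiments. arXiv:2403.17285.

Xiao, L. 2010. Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research* 11.

Xiong, R., A. Chin, S. J. Taylor. 2024. Data-driven switchback experiments: Theoretical tradeoffs and empirical Bayes designs. arXiv:2406.06768.

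You, Z. 2026. Using prior studies to design experiments: An empirical Bayes approach. arXiv:2602.20581.

## Appendix A. Proofs of the Lemmas and Theorems 3.1–3.3

### A.1. Two Standard Facts

**Smoothness.** Let $F(x)=(\sum_u|x_u|^r)^{2/r}$ on tuples of Euclidean vectors, where $r\ge2$. At $x\ne0$, its second derivative in direction $y$ is at most

$$
2(r-1)F(x)^{1-r/2}\sum_u|x_u|^{r-2}|y_u|^2\le2rF(y),
$$

by Hölder's inequality. Hence $F(x+y)\le F(x)+\langle\nabla F(x),y\rangle+rF(y)$. Adding independent centered terms one at a time shows that the average $\bar x$ of $k$ independent copies of $x$ satisfies

$$
\mathbb EF(\bar x-\mathbb Ex)\le\frac{4r}{k}\,\mathbb EF(x). \tag{A.1}
$$

The conjugate of an $r$-smooth convex function is $(1/r)$-strongly convex in the dual norm (Kakade et al. 2012). So $\psi$ is $(1/r)$-strongly convex in the norm dual to $\|\cdot\|_{\mathcal U}$.

**Moments.** Let $\gamma$ be an error vector, or a vector of independent standard normals or fair signs. For any matrix $M$,

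$$
(\mathbb E|M\gamma|^r)^{1/r}\le C\sqrt r\,\|M\|_F. \tag{A.2}
$$

To see this, apply the triangle inequality in $L^{r/2}$ to $\sum_k(M\gamma)_k^2$, and then the sub-Gaussian moment bound to each term.

### A.2. Proofs of Lemmas 3.1–3.3

*Proof of Lemma 3.1.* The convex hull of $\{\sqrt DX(w)^\top b:|b|\le1\}$ is compact and has support function $\|\cdot\|_*$. It is therefore the unit ball of $\|\cdot\|$. This gives the representation and the mean. The variance bound follows from $\mathbb E[(b^\top y)^2\mid g]\le1+\|g\|_*^2/D$. ∎

*Proof of Lemma 3.2.* (a) Let $\mu$ maximize $\log\det\bar I$ over distributions on schedules, where $\bar I=\sum_w\mu_wI(w)$. Differentiating toward any $w$ gives $\operatorname{tr}(\bar I^{-1}I(w))\le d$, so $I(w)\preceq d\bar I$. By Carathéodory's theorem, $\mu$ can be supported on at most $d^2+1$ schedules. That support is a $d$-dictionary.

(b) Fix $g$. The form $\mathcal Q(u)=(u*k_g)^\top A(u*k_g)$ has a real positive semidefinite Toeplitz matrix. Hence $\mathcal Q(u)=\int|\hat u|^2d\nu$ for a positive measure $\nu$ on the circle, where $\hat u(\omega)=\sum_tu_t\exp(-\mathrm i\omega t)$. The same formula gives its Hermitian extension to complex $u$.

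We use the large-sieve argument of Gallagher (1967). Partition the circle into arcs $T_j$ of length $2\pi/P$ centered at $2\pi j/P$. For a schedule $w$, put $F=|\hat w|^2$. Parseval's identity gives $\int F=2\pi P$. After centering the time index, Cauchy–Schwarz and Parseval give $\int|F'|\le2\pi P^2$. Therefore

$$
\sum_j\sup_{T_j}F\le\frac P{2\pi}\int F+\int|F'|\le(1+2\pi)P^2 .
$$

The transform of $(\exp(2\pi\mathrm ijt/P))_t$ has modulus at least $2P/\pi$ on $T_j$. Splitting this vector into its real and imaginary parts gives $(2P/\pi)^2\nu(T_j)\le2\max_{u\in\mathcal U}\mathcal Q(u)$. It follows that

$$
\mathcal Q(w)\le\tfrac12(1+2\pi)\pi^2\max_u\mathcal Q(u)\le36\max_u\mathcal Q(u).
$$

The comparison between $A$ and $\Sigma^{-1}$ completes the proof. ∎

*Proof of Lemma 3.3.* (a) Maximize $\log\det\bar I$ over distributions $\mu$ on $\mathcal U$. As above, $\operatorname{tr}(\bar I^{-1}I(u))\le d$ for all $u\in\mathcal U$. With independent standard normals $\gamma_u$ and $\gamma_t'$, set

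$$
x=\sum_u\sqrt{\mu_u}\,\gamma_uu,\qquad w_t=\operatorname{sign}\big(x_t+\sqrt{1-\operatorname{Var}x_t}\;\gamma_t'\big).
$$

Then $\mathbb EI(x)=\bar I$. Gaussian regression gives $\mathbb E[x_sw_t]=\sqrt{2/\pi}\,\mathbb E[x_sx_t]$ (Bussgang 1952). By bilinearity, $(x,w)$ is a probe.

For the fixed-duration design, $g^\top\bar Ig=|\mathbf 1_H*g|^2/(HD)$. The first $H$ entries of $\mathbf 1_H*g$ are the partial sums of $g$, so $|g|\le2|\mathbf 1_H*g|$. Thus the least eigenvalue of $\bar I$ is at least $1/(4HD)$. Since $\operatorname{tr}I(u)\le H/D$, we get $L\le4H^2$.

(b) Unbiasedness follows from the definition of a probe. Condition on $g$, fix $u$, and put $M=X(u)\bar I^{-1}X(x)^\top$. Then $\mathbb E\|M\|_F^2=\operatorname{tr}(\bar I^{-1}I(u))\le L$. Since $M$ is linear in the coefficients of $x$, (A.2) gives $(\mathbb E\|M\|_F^r)^{1/r}\le C\sqrt{rL}$. Moreover,

$$
\beta|X(u)z|\le\|M\|_F\|g\|_*/\sqrt D+|M\xi| .
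$$

Apply (A.2) to $\xi$ given $M$, and sum the $r$th moments over $u$. This yields

$$
\mathbb E\|z\|_{\mathcal U}^2\le(\mathbb E\|z\|_{\mathcal U}^r)^{2/r}\le C\kappa Dr^2L\big(1+\|g\|_*^2/D\big).
$$

The claim follows from (3.1) and from (A.1) with $k=D/3$. ∎

### A.3. Proof of Theorem 3.1

For any $\lambda$, the statistic $\lambda^\top\hat g$ is a random plan with mean response $\lambda$. Its variance given $g$ is at least $\mathbb Ev$. By (2.2) and Jensen's inequality, $\mathbb Ev\ge\|\lambda\|^2$. Hence $\lambda^\top\Gamma^{\rm plug}\lambda\ge\|\lambda\|^2$. Part (a) follows from $\|c-e\|^2+\|c\|^2\ge\|e\|^2/2$.

For (b), let $a^2=(c-e)^\top\Gamma^{\rm plug}(c-e)$, so that $a\ge\|c-e\|$. Comparing $c$ with $c+t(e-c)$ for $t>0$ gives

$$
a^2+\|c\|^2\le(1-t)^2a^2+(\|c\|+ta)^2 .
$$

Letting $t\downarrow0$ shows that $a\le\|c\|$. Therefore $\sqrt V\le\|c\|+a\le2\|c\|$. A random plan with mean response $c$ has MSE at least $\mathbb Ev\ge\|c\|^2\ge V/4$. ∎

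### A.4. Proof of Theorem 3.2

*Step 1: a pathwise inequality.* Let $F_n$ be the objective that $c_n$ minimizes. Put $\Phi_n(c)=F_n(c)+s_n^\top c$ and $\Phi_0=\Lambda\psi$, so that $F_n=\Phi_{n-1}+\|\cdot\|^2$. Since $F_n$ is $(\Lambda/r)$-strongly convex,

$$
\begin{aligned}
\min\Phi_n&\ge F_n(c_n)+s_n^\top c_n-\frac r{2\Lambda}\|s_n\|_{\mathcal U}^2\\
&\ge\min\Phi_{n-1}+\|c_n\|^2+s_n^\top c_n-\frac r{2\Lambda}\|s_n\|_{\mathcal U}^2 .
\end{aligned}
$$

Summing over $n$ gives, for every $c$,

$$
\sum_{n\le N}\big[s_n^\top(c_n-c)+\|c_n\|^2-\|c\|^2\big]\le\Lambda\psi(c)+\frac r{2\Lambda}\sum_{n\le N}\|s_n\|_{\mathcal U}^2. \tag{A.3}
$$

*Step 2: moments of $s_n$.* Write $\Gamma_n=\mathbb E[g_ng_n^\top]$ and $\ell_n=\ell_{\Gamma_n}$, and let $\mathbb E_n$ condition on the past. Given the past, the curve and an audit, the statistics $S$, $S'$ and $\bar z$ are independent. Hence $\mathbb E_ns_n=2\Gamma_n(c_n-e)$.

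Put $b=(c_n-e)^\top g_n$ and $Z=\|g_n\|_*^2$. Lemmas 3.1 and 3.3 give

$$
\mathbb E_n\|s_n\|_{\mathcal U}^2\le\frac{C\kappa}\eta\,\mathbb E_n\Big[\Big(b^2+3\big(1+\tfrac ZD\big)(\|c_n\|^2+V)\Big)\Big(Z+r^3d\big(1+\tfrac ZD\big)\Big)\Big].
$$

By Assumption 3.2, $\mathbb E_n[b^2Z]\le\rho\,\mathbb E_nb^2$, $\mathbb EZ^2\le\rho^2$, and $\rho\le D$. So there is a constant $C_1$, depending only on $K_0$, such that

$$
r\,\mathbb E_n\|s_n\|_{\mathcal U}^2\le\frac{C_1Q}{\eta}\big(\ell_n(c_n)+V\big).
$$

All these second moments are finite by induction, because $F_n(c_n)\le0$ implies $n\|c_n\|\le\|\sum_{i<n}s_i\|_*$.

*Step 3: combining the bounds.* Let $\bar\ell=N^{-1}\sum_n\mathbb E\ell_n(c_n)$ and $k=C_1Q/(\eta\epsilon N)$. The conditions on $N$ ensure that $k\le1/2$. Take expectations in (A.3) at the minimizer $c$ of $\ell_\Gamma$. Convexity of the squared bias and the bound $\psi(c)\le\ell^*/2$ give

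$$
\bar\ell\le(1+\epsilon/4)\ell^*+k(\bar\ell+V).
$$

Since $\ell^*\le V$, this first shows that $\bar\ell\le4V$. Substituting back gives $\bar\ell\le(1+\epsilon/4)\ell^*+5kV$.

An audit triples the variance bound in Lemma 3.1. The average MSE is therefore at most $(1+2\eta)(1+\rho/D)\bar\ell$. Part (a) follows because $(1+\epsilon/2)(1+\epsilon/4)\le1+\epsilon$. In part (b), Lemma 3.1 and the convexity of $\ell_\Gamma$ bound the next MSE by $(1+\rho/D)\bar\ell$. ∎

### A.5. Proof of Theorem 3.3

Let $\Delta=\hat\Gamma-\Gamma$ and

$$
\alpha=\kappa D\Big(\sum_{u,u'\in\mathcal U}\|X(u)\Delta X(u')^\top\|_F^r\Big)^{1/r}.
$$

Applying the dictionary inequality once on each side of $\Delta$ gives $|c^\top\Delta c'|\le\alpha\|c\|\|c'\|$. The matrix norm that defines $\alpha$ takes the value $\|z\|_{\mathcal U}\|z'\|_{\mathcal U}$ at $zz'^\top$. The two probe averages are independent given the curve, so $\mathbb E\hat\Gamma=\Gamma$. By (A.1), Lemma 3.3(b) and Assumption 3.2,

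$$
\mathbb E\alpha^2\le\frac{4r}N\,\mathbb E\big[\|\bar z\|_{\mathcal U}^2\|\bar z'\|_{\mathcal U}^2\big]\le\frac{C\kappa^2(L+\rho)^2r^7}{N}.
$$

By (2.2), every plan with $v\le2V$ satisfies

$$
\begin{aligned}
|R_{\hat\Gamma}(\pi)-R_\Gamma(\pi)-e^\top\Delta e|&\le\alpha(v+2\sqrt{vV})\le4\alpha\sqrt{vV}\\
&\le\frac\epsilon3R_\Gamma(\pi)+\frac{12\alpha^2V}{\epsilon}.
\end{aligned}
$$

The oracle plan is feasible, since its variance is at most $R^*\le(1+\rho/D)V\le2V$. Apply the last display to the oracle plan and to $\hat\pi$. This gives

$$
(1-\epsilon/3)R_\Gamma(\hat\pi)\le(1+\epsilon/3)R^*+24\alpha^2V/\epsilon .
$$

Divide by $1-\epsilon/3$ and take expectations. ∎

## Appendix B. Proof of Theorem 3.4

For one experiment, let $\mathbf X$ stack the matrices $X(w_i)$, and put $J=\mathbf X^\top\mathbf X$. Under the prior $\mathcal N(0,\Gamma)$, given the past and the schedules, the outcomes are centered Gaussian with covariance $\mathrm{Id}+\mathbf X\Gamma\mathbf X^\top$.

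For covariances $M,M'\succeq\mathrm{Id}$, the two Kullback–Leibler divergences sum to $\frac12\|M^{-1/2}(M-M')M'^{-1/2}\|_F^2\le\frac12\|M-M'\|_F^2$. By the chain rule, the laws of any sequential corpus therefore satisfy

$$
\mathrm{KL}(\mathbb P_\Gamma\,\|\,\mathbb P_{\Gamma'})\le\frac12\sum_{n\le N}\mathbb E_\Gamma\|\mathbf X_n(\Gamma-\Gamma')\mathbf X_n^\top\|_F^2. \tag{B.1}
$$

### B.1. Geometry of the $H$-Lag Model

Write $H=2m$, and let $\delta_k$ be the unit impulse at lag $k$. Every $J$ is Toeplitz with unit diagonal. The curve $\delta_0$ shows that $V\ge1$, and the constant schedule shows that $V\le2$.

Put $f_\pm=(\delta_0\pm\delta_m)/2$ and $q=f_+^\top Jf_+$. Then $e^\top f_+=1$ and $e^\top f_-=0$. For every design,

$$
f_+^\top Jf_-=0,\qquad f_-^\top Jf_-=1-q,\qquad q_0:=\frac m{2P}\le q\le1 .
$$

Equality $q=q_0$ holds whenever all schedules satisfy $w_{t+m}=-w_t$. Note that $q_0\le1/80$.

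Let $\mathcal J$ be the set of odd integers in $[m/2,m)$. For large $H$ it has $K\ge H/10$ elements. For $j\in\mathcal J$, define

$$
\omega_j=\pi j/m,\qquad h_j=m^{-1}(\cos\omega_jk)_{0\le k<H},\qquad p_j=h_j^\top Jh_j .
$$

The vectors $h_j$ are orthogonal, with $|h_j|^2=1/m$ and $e^\top h_j=0$. Hence

$$
\sum_jp_j\le\operatorname{tr}J/m=2. \tag{B.2}
$$

Let $w^j$ be a schedule with $w^j_{t+m}=-w^j_t$ and $w^j_t\cos\omega_jt=|\cos\omega_jt|$. One exists because $j$ is odd. The *interior* slots $H<t\le P$ cover whole periods of $w^j$. On these slots,

- $w^j*f_-=w^j$ and $w^j*f_+=0$;
- $w^j*h_k$ is the orthogonal projection of $w^j$ onto the sinusoids of frequency $\omega_k$.

Since $|\cos|\ge\cos^2$, the projection at frequency $\omega_j$ has mean square at least $1/2$. Fewer than $2H$ other slots remain, and on each of them $|(w^j*f_-)(w^j*h_j)|\le2$. So the design that uses $w^j$ in every cycle has

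$$
q=q_0,\qquad f_-^\top Jh_j\ge\frac{(P-H)/2-4H}{P}\ge\frac14. \tag{B.3}
$$

### B.2. Proof of Part (a)

We first build a prior for which all the schedules $w^j$ are exactly tied, and then break the tie at a hidden frequency.

Set $\tau^2=4/G\le1/18$ and $\sigma=128\epsilon\le1/128$. Let

$$
g=\zeta(f_-+\tau f_+)+\vartheta\tau f_++\sigma\sum_{k\in\mathcal J}\gamma_kh_k,\qquad\text{so that}\quad\theta=\tau(\zeta+\vartheta).
$$

Under prior $0$, the coefficients $\zeta$, $\vartheta$ and $\gamma_k$ are independent standard normals. Prior $j\in\mathcal J$ is the same, except that $\gamma_j=\vartheta$.

The trace bound (B.2) also holds for inputs in $[-1,1]^P$. Together with Lemma 3.2(b) and (A.2), it gives $\mathbb E\|\sum_k\gamma_kh_k\|_*^2\le C\log P$. Every prior thus has signal level $C\log P$.

*Step 1: the risk of a design.* Consider the estimate $\tau a^\top y$ from the stacked outcomes. Write $A_\pm=a^\top\mathbf Xf_\pm$ and $A_k=a^\top\mathbf Xh_k$. Its MSE under prior $j$ is $\tau^2F_j(a)$, where

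$$
\begin{aligned}
F(a)&=(1-A_--\tau A_+)^2+(1-\tau A_+)^2+|a|^2,\\
F_0(a)&=F(a)+\sigma^2\textstyle\sum_kA_k^2,\\
F_j(a)&=F_0(a)-2\sigma(1-\tau A_+)A_j\qquad(j\in\mathcal J).
\end{aligned}
$$

The priors are Gaussian and the curve is independent of the past. Hence no estimator has conditional MSE below $\tau^2\min_aF_j(a)$.

The first-order conditions show that $F$ is minimized at

$$
a^\circ=\frac{\mathbf X(f_-+(3-q)\tau f_+)}{2-q+(3-q)\tau^2q},
$$

with minimum

$$
\phi(q)=\Big(1-\frac1{3-q}+\tau^2q\Big)^{-1}.
$$

We have $\phi(0)=3/2$ and $\phi'=\phi^2((3-q)^{-2}-\tau^2)\ge1/8$. Also $\phi\le F(0)=2$.

A minimizer of $F_j$ has $|a|^2\le F_j(0)=2$. Therefore $|1-\tau A_+|\le4/3$ and $|A_j|\le\sqrt{2p_j}$. It follows that

$$
\min F_0\ge\phi(q_0)+\frac{q-q_0}8,\qquad \min F_j\ge\phi(q_0)-4\sigma\sqrt{p_j}. \tag{B.4}
$$

In particular, every prior has $\tau^2/2\le R^*\le2\tau^2$, and so $V/R^*\le G$.

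*Step 2: the oracle's risk.* Use the design in (B.3) with the weights $a^\circ$. The denominator of $a^\circ$ is at most $2$, so

$$
A_j\ge\tfrac12\big(\tfrac14-3\tau\sqrt{2q_0}\big)\ge\tfrac1{16}.
$$

Also $1-\tau A_+\ge1/2$, and $\sum_kA_k^2\le2|a^\circ|^2\le4$. The oracle risks therefore satisfy

$$
\frac{R_0^*}{\tau^2}\le\phi(q_0)+4\sigma^2,\qquad \frac{R_j^*}{\tau^2}\le\phi(q_0)-\frac\sigma{16}+4\sigma^2\le\phi(q_0)-\frac\sigma{32}. \tag{B.5}
$$

*Step 3: the information required.* Let $\bar p_j$ be the value of $p_j$ in experiment $N+1$ or its average over the corpus, according to the score. The guarantee allows an excess MSE of at most $2\epsilon\tau^2=\sigma\tau^2/64$. By (B.4), (B.5) and Jensen's inequality, it forces $\mathbb E_j\bar p_j\ge256^{-2}$ for every $j\in\mathcal J$.

The covariances of priors $j$ and $0$ differ by $\sigma\tau(f_+h_j^\top+h_jf_+^\top)$. So (B.1) and (B.2) give

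$$
\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le2\sigma^2\tau^2\sum_{n\le N}\sum_j\mathbb E_0[q_np_{nj}]\le4\sigma^2\tau^2\sum_{n\le N}\mathbb E_0q_n .
$$

By (B.2) and Pinsker's inequality,

$$
256^{-2}\le\frac1K\sum_j\mathbb E_j\bar p_j\le\frac2K+2\Big(\frac{2\sigma^2\tau^2}K\sum_{n\le N}\mathbb E_0q_n\Big)^{1/2}.
$$

For $H\ge C$, this implies

$$
\sum_{n\le N}\mathbb E_0q_n\ge\frac{HG}{C\epsilon^2}. \tag{B.6}
$$

Since $q_n\le1$, the first claim follows.

For the average MSE, apply the guarantee under prior $0$ as well. By (B.4) and (B.5),

$$
\frac1N\sum_{n\le N}\mathbb E_0q_n\le q_0+16\epsilon+32\sigma^2\le C(\epsilon+H/P).
$$

Combining this with (B.6) proves the second claim. ∎

### B.3. Proof of Part (b)

For distinct $j,k\in\mathcal J$ and $B\ge1$, define two priors by

$$
g=\vartheta f_++B(\vartheta+\zeta)h_j\pm B\zeta h_k,
$$

where $\vartheta$ and $\zeta$ are independent standard normals. Then $\theta=\vartheta$. Since $\|h_j\|_*^2\le2$, the signal level is $CB^2$. Revealing $\zeta$ shows that $R^*\ge1/(1+(1+\sqrt2B)^2)$, so $V/R^*\le CB^2$.

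*The oracle's risk.* Run $w^j$ in one third of the cycles, and regress the interior outcomes on $w^j*h_j/\sqrt{DP}$. By Section B.1, this estimates the coefficient of $h_j$ without bias and with variance at most $6P/(P-H)\le7$. Do the same for $k$ in another third. An oracle that knows the sign can combine the two estimates, so $R^*\le14/B^2$.

*The risk without the sign.* For the new experiment, let $O=(\vartheta+\zeta,\ \pm\zeta,\ \vartheta+\gamma)$, where $\gamma$ is an independent standard normal. Since $|\mathbf Xf_+|\le1$, the outcomes of any design can be simulated from $O$ without knowing the sign. To do so, take

$$
\mathbf X(BO_1h_j+BO_2h_k+O_3f_+)
$$

and add independent Gaussian noise with covariance $\mathrm{Id}-\mathbf Xf_+f_+^\top\mathbf X^\top$. We may therefore treat the estimate as a randomized function of the corpus and $O$.

Under either sign, $O$ is independent of the corpus and has a positive density $\varphi_\pm$ on $\mathbb R^3$. The target is $O_1\mp O_2$. For any estimate, the squared errors against these two targets sum to at least $2O_2^2$. Hence the two MSEs sum to at least

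$$
2c_0(1-\mathrm{TV}),\qquad c_0=\int o_2^2\min\{\varphi_+,\varphi_-\}\,do\in(0,1].
$$

Here $\mathrm{TV}$ is the total variation distance between the two laws of the corpus, and $c_0$ is an absolute constant.

Take $B^2=30A/c_0$, so that $AR^*<c_0/2$. The guarantee then forces $\mathrm{TV}>1/2$, and hence $\mathrm{KL}\ge1/2$. The two prior covariances differ by $2B^2(h_jh_k^\top+h_kh_j^\top)$. So (B.1) gives

$$
\sum_{n\le N}\mathbb E[p_{nj}p_{nk}]\ge\frac1{16B^4}\qquad\text{for every pair }j\ne k. \tag{B.7}
$$

*Planned corpora.* The law of the schedules does not depend on the prior. Summing (B.7) over pairs and using (B.2) gives $4N\ge K(K-1)/(16B^4)$. Thus $N\ge H^2/(CA^2)$.

*Corpora with long runs.* Any sum of consecutive entries of $h_j$ has modulus at most $1/(m\sin(\omega_j/2))\le\sqrt2/m$. A window of $H$ slots meets at most three constant stretches of the schedule extended by zeros. Hence $|(w*h_j)_t|\le3\sqrt2/m$ for all $t$, and so $p_{nj}\le C/H^2$ for every $n$ and $j$. Now (B.7) gives $N\ge H^4/(CA^2)$. ∎

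### B.4. Proof of Part (c)

In this model $\|g\|_*$ is the $\ell_1$ norm and $V=1$. Let $k=d-1$ and $B^2=5A$, and index the coordinates by $0,\dots,k$. For $b\in\{-1,1\}^k$, take $g=\vartheta f_b$, where $\vartheta$ is standard normal and

$$
f_b=\delta_0+\frac Bk\sum_{i=1}^kb_i(\delta_i-\delta_0).
$$

Then $\theta=\vartheta$ and $B\le\|f_b\|_*\le3B$. A design has Bayes risk $1/(1+f_b^\top Jf_b)$. Hence $1/(10B^2)\le R^*\le1/B^2$, and the signal level is $CB^2$.

Flipping one sign of $b$ changes $\mathbf Xf_b$ by at most $4B/k$ in norm. It therefore changes the outcome covariance by at most $24B^2/k$ in Frobenius norm. By (B.1) and Pinsker's inequality, the law of the corpus changes by at most $t=12B^2\sqrt N/k$ in total variation.

Draw $b$ uniformly, and let $w$ be any schedule of the new experiment. For $i\ne j$, pairing sign vectors that differ only in coordinate $i$ gives

$$
\big|\mathbb E[b_ib_j(w_i-w_0)(w_j-w_0)]\big|\le4t .
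$$

Consequently $\mathbb E[f_b^\top Jf_b]\le2+8B^2(1/k+t)$.

We have $k\ge16B^2$ because $d\ge CA$. If $t\le1/(16B^2)$, the last expectation is at most $3$. By Jensen's inequality, the next MSE averaged over $b$ is then at least $1/4$. This contradicts the guarantee, since $AR^*\le1/5$. Hence $t>1/(16B^2)$, which gives $N\ge d^2/(CA^4)$. ∎
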